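# The debiased LASSO under the partial Fourier design model: the limit law for deterministic radar scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased LASSO detectors for compressed sensing radar are derived for uniformly random row-orthogonal matrices and then applied to partial Fourier matrices. A radar can randomize the rows of a Fourier matrix, but it cannot shuffle the scene. We determine the limit law of the complex LASSO, with any fixed positive ridge term, for randomly sampled Fourier rows and a deterministic scene whose support is arbitrary and may have positive density. The estimator can still be debiased, but the debiased coefficient and the noise covariance become $2\times2$ matrices that vary almost periodically from cell to cell. We give the equations that determine them, and deduce exactly when a scalar coefficient suffices. For targets of equal strength, this happens if and only if the autocorrelation sidelobes and the self-convolution of the noiseless echo are negligible. The row-orthogonal threshold gives a wrong false alarm rate for clustered targets, and even for i.i.d. targets with real amplitudes.

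***Key words:*** compressed sensing, radar detection, debiased LASSO, partial Fourier matrix, universality, almost periodicity

## 1 Introduction

A radar that observes part of a pulse train, or hops over part of a frequency grid, acquires
$$y=Ax_0+\xi .$$
Here $x_0\in\mathbb C^N$ is the scene, $\xi$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries, and $A$ consists of rows of the unitary DFT matrix $F$. Row $k$ is kept when $\delta_k=1$, where the $\delta_k$ are i.i.d. Bernoulli($\gamma$) and independent of the noise. The task is to test $x_{0,i}=0$ in every cell $i$. We let $N\to\infty$ with $\gamma\in(0,1)$ and $\sigma>0$ fixed.

Fix $\lambda,\mu>0$, put $R(x)=\lambda|x|+\mu|x|^2/2$, and let
$$\hat x=\arg\min_x\Big\{\tfrac12\|y-Ax\|_2^2+\sum_iR(x_i)\Big\},\qquad g=A^H(y-A\hat x).\tag{1}$$
The debiased estimator with coefficient $\ell>0$ is $\hat x+g/\ell$.

Building on [2], Na, Huang, Liu, Takahashi, Kabashima and Wang [1] used statistical mechanics to compute a coefficient and a threshold for $\mu=0$. The result is their detector CROD. Their derivation takes $A$ to be Haar distributed, so that only the histogram of the $|x_{0,i}|$ matters. Their detection experiments use partial Fourier matrices and i.i.d. circularly symmetric scenes. However, a Fourier column is a physical range or Doppler cell, and real targets cluster. We therefore ask: *what is the law of the estimator when the scene is held fixed, and for which scenes is the CROD threshold right?*

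Limit laws are known for Gaussian designs [3] and rotationally invariant designs [4]. They have been transferred to structured matrices under randomization of the signal or the columns [5, 6]. The dynamics of polynomial iterations are known for certain deterministic transforms [7]. Basis pursuit with partial Fourier matrices has the Gaussian phase transition when the support and phases are uniformly random [8]. For Fourier matrices, these results all conclude that the Haar prediction holds. For a fixed support, the known results give sufficient conditions for recovery [10], or asymptotic normality at vanishing density [9]. Departures from universality caused by a structured sampling pattern appear in [11]. We know of no earlier limit law for uniformly sampled Fourier rows and a structured scene.

This paper makes two contributions. The first is that law (Theorem 3.2). It covers every support, and it replaces the scalar Haar equations by a system for a cell-dependent, matrix-valued *profile*. The second is a necessary and sufficient condition for the profile to reduce to the formulas of [1] (Theorems 2.2 and 3.3). We need $\mu>0$, just as [5] needs strong convexity for underdetermined designs. The case $\mu=0$ is not proved here.

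Section 2 describes the detector and states the criterion in its simplest form. Section 3 states and proves the general results, using a proposition established in the appendices. Section 4 gives examples, and Section 5 concludes.

Indices run over $\mathbb Z_N$, and $\mathrm j=\sqrt{-1}$. We identify $\mathbb C$ with $\mathbb R^2$, so operators are real $2N\times2N$ matrices, and we write $\tau=\operatorname{tr}/2N$ and $J=A^HA$. "Bounded" always means uniformly in $N$. A *diagonal* is a bounded deterministic block-diagonal matrix with $2\times2$ blocks. For a random matrix $P$, $\Delta(P)$ is the block-diagonal part of $\mathbb EP$. For block-diagonal matrices, $b\approx b'$ means $N^{-1}\sum_i\|b_i-b_i'\|\to0$. We extend $\xi$ to all $N$ rows and put $\zeta=F^H\xi$, so that $g=J(x_0+\zeta-\hat x)$. Finally,
$$a=\frac{1-\gamma}{\gamma},\qquad \ell_0=\frac{\mu\gamma}{1+\mu-\gamma},\qquad\theta=\frac{\gamma}{\gamma+\mu}.$$

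## 2 Analysis of the detector on a fixed scene

### 2.1 The detector

**Algorithm 1** (CROD with a ridge term).

1. Compute $\hat x$ and $g$ from (1).
2. Solve $(1-\hat\ell)(1-\hat\rho(\hat\ell))=1-\gamma$, where
$$\hat\rho(\ell)=\frac1{2N}\sum_{\hat x_i\ne0}\Big(\frac{\ell}{\ell+\mu}+\frac{\ell}{\ell+\mu+\lambda/|\hat x_i|}\Big).$$
3. Declare a target in cell $i$ if $|\hat x_i+g_i/\hat\ell|^2>-\hat\sigma_w^2\ln P_{fa}$, where
$$\hat\sigma_w^2=\sigma^2+\frac{1-\gamma}{(\gamma-\hat\rho(\hat\ell))^2}\,\frac{\|g\|_2^2}{N}.$$

For $\mu=0$ this is Algorithm 1 of [1], with its variance formula simplified. The function $\hat\rho$ is nondecreasing and $0\le\hat\rho(\ell)\le\ell/(\ell+\mu)$. Hence $(1-\ell)(1-\hat\rho(\ell))$ decreases on $[0,1]$ at rate at least $\mu/(1+\mu)$, and step 2 has a unique root, which lies in $[\ell_0,\gamma]$.

We call the detector *calibrated* if, for every $P_{fa}\in(0,1)$, the fraction of empty cells with an alarm tends to $P_{fa}$ in probability. We call a random vector $X$ *asymptotically Gaussian* if the bounded-Lipschitz distance from the law of $X_i$ to the set of Gaussian laws on $\mathbb R^2$ tends to zero on average over $i$.

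### 2.2 Scenes on which the detector is valid

A bounded sequence $b$ is *uniform* if $\max_h|N^{-1}\sum_ib_ie^{-2\pi\mathrm jhi/N}|\to0$, with $h=0$ included. It is *trigonometric* if it is a combination of boundedly many characters, whose frequencies may depend on $N$. It is *almost periodic* if, for every $\varepsilon>0$, it is eventually within $\varepsilon$ in mean square of a trigonometric sequence. These terms apply to diagonals entrywise.

The following assumption is in force throughout.

**Assumption 2.1.** The scene is deterministic, $|x_{0,i}|\le L$, and the sequence $x_{0,i}^p(x_{0,i}^*)^q$ is uniform for all integers $p,q\ge0$ with $p+q$ odd.

This prevents a single row of $F$ from carrying a fixed fraction of the echo energy. It places no restriction on the support or on the arrangement of the magnitudes. Indeed, by Hoeffding's inequality, any bounded scene satisfies it almost surely after its entries are multiplied by independent random signs.

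A scene is *porous* if $1\{x_{0,i}=0\}-p_i$ is uniform for some numbers $p_i\in[c,1]$, with $c>0$ fixed. This holds almost surely when cells are occupied independently with arbitrary probabilities at most $1-c$.

**Theorem 2.2.** Suppose $|x_{0,i}|\in\{0,L\}$, and let $u=Fx_0$ be the noiseless echo. The following are equivalent.

1. The vector $\hat x+g/\ell$ is asymptotically Gaussian for some deterministic $\ell=\ell_N$ bounded away from $0$ and $\infty$.
2. $\max_{h\neq0}\big|\sum_ku_{k+h}u_k^*\big|=o(N)$ and $\max_h\big|\sum_ku_ku_{h-k}\big|=o(N)$.

For porous scenes, both are equivalent to Algorithm 1 being calibrated.

The criterion does not depend on $\lambda$, $\mu$, $\gamma$ or $\sigma$. It is proved in Section 3.5.

### 2.3 Comparison with existing results

| Work | Design | Scene | Conclusion |
|---|---|---|---|
| [1] | complex Haar | linear sparsity | scalar law, by replicas |
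| [4] | real, rotationally invariant | linear sparsity | scalar law |
| [5] | real, structured, random column signs | i.i.d. | same law as Haar |
| [8] | includes partial Fourier | random support and phases | Gaussian recovery threshold |
| [9] | partial Fourier | vanishing density | asymptotic normality |
| This paper | partial Fourier | deterministic, any support | cell-dependent matrix law |

Several ideas in the proofs are borrowed.

- Site-dependent cavity parameters come from adaptive TAP theory [12].
- Approximating a minimizer by an iteration follows [3, 4], and the use of nonlinearities with zero mean derivative follows [13, 14].
- The description of iterates by Gaussian variables and their Hermite polynomials is in the spirit of [7].
- The splitting in Lemma 3.4 is standard in additive combinatorics [18].
- Property (P4) below extends the asymptotic freeness results of [15, 16] to structured diagonals, and almost periodicity of the profile is an analogue of subordination [17].

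## 3 Derivation of the limit law

### 3.1 Main results

For a positive definite $2\times2$ matrix $\Lambda$, let
$$\eta_\Lambda(h)=\arg\min_x\{\tfrac12x^T\Lambda x-h^Tx+R(x)\}.$$
Consider symmetric diagonals $\Lambda,V$ with $\ell_0\preceq\Lambda\preceq\gamma$ and $V\succeq\frac{\sigma^2}2\Lambda^2$. With $Z_i\sim\mathcal N(0,V_i)$, define
$$H_i=D\eta_{\Lambda_i}(\Lambda_ix_{0,i}+Z_i),\qquad\chi_i=\mathbb EH_i,\qquad B_i=\chi_i^{-1}-\Lambda_i,$$
$$n_i(z)=z-\chi_i^{-1}\big(\eta_{\Lambda_i}(\Lambda_ix_{0,i}+z)-x_{0,i}\big),\qquad\Gamma_i=\mathbb E\,n_i(Z_i)n_i(Z_i)^T .$$
Note that $\mathbb E\,Dn_i(Z_i)=0$. The cells are coupled through
$$G=(J+B)^{-1},\qquad T=I-\chi^{-1}G,\qquad\mathcal T(S)=\Delta(TST^T).$$

**Definition 3.1.** The pair $(\Lambda,V)$ is a *profile* of the scene if
$$\Delta(G)\approx\chi,\qquad V\approx\tfrac{\sigma^2}2\Lambda^2+\mathcal T\big(\tfrac{\sigma^2}2B^2+\Gamma\big).\tag{2}$$

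**Theorem 3.2.**

(i) A profile exists, and it can be chosen so that (2) holds exactly for every $N$.

(ii) For any profile, the local fields $h_i=\Lambda_i\hat x_i+g_i$ satisfy $\hat x_i=\eta_{\Lambda_i}(h_i)$ and
$$\frac1N\sum_iW_2^2\big(\operatorname{Law}(h_i),\,\mathcal N(\Lambda_ix_{0,i},V_i)\big)\to0,$$
where $W_2$ is the Wasserstein distance. On any deterministic set of at least $cN$ cells, the empirical law of $(x_{0,i},\Lambda_i,V_i,h_i)$ is at $W_2$-distance $o_{\mathbb P}(1)$ from the average of the laws of $(x_{0,i},\Lambda_i,V_i,\Lambda_ix_{0,i}+Z_i)$.

(iii) Every profile is almost periodic.

(iv) If $\Lambda'\succeq c>0$ is a symmetric diagonal and $\Lambda'\hat x+g$ is asymptotically Gaussian, then $\Lambda'\approx\Lambda$. In particular, the profile is unique up to $\approx$.

Thus the correct debiased estimator is $\hat x_i+\Lambda_i^{-1}g_i$, and its error covariance is $\Lambda_i^{-1}V_i\Lambda_i^{-1}$.

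To compare with [1], take numbers $\ell\in[\ell_0,\gamma]$ and $\sigma_w\ge\sigma$, and evaluate the quantities above at the *scalar pair* $\Lambda=\ell I$, $V=\frac12\ell^2\sigma_w^2I$. Put
$$\rho=\frac{\gamma-\ell}{1-\ell},\qquad\Theta=\ell\chi,\qquad\mathrm{mse}=\frac1N\sum_i\mathbb E|\eta_{\ell I}(\ell x_{0,i}+Z_i)-x_{0,i}|^2 .$$
The Haar prediction is the solution of
$$\tau(\Theta)=\rho,\qquad\sigma_w^2=\frac{\sigma^2}\gamma+\frac{a\,(\mathrm{mse}-\rho^2\sigma_w^2)}{(1-\rho)^2}.\tag{3}$$

**Theorem 3.3.** The following are equivalent.

(a) The profile satisfies $\Lambda\approx\ell I$ for some numbers $\ell=\ell_N$.

(b) Statement 1 of Theorem 2.2 holds.

(c) Some bounded scalar pair solves (3) up to $o(1)$ and makes $\Theta-\rho I$ uniform.

If they hold and at least $cN$ cells are empty, then Algorithm 1 is calibrated. If the scene is porous and Algorithm 1 is calibrated, then they hold.

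### 3.2 Tools

It suffices to prove each limit along an arbitrary free ultrafilter on the values of $N$. The same is true of almost periodicity. Indeed, if for some $\varepsilon$ approximation by $r$ characters fails at $N_r\to\infty$, then almost periodicity fails along an ultrafilter containing $\{N_r\}$. We fix an ultrafilter, so that every bounded real sequence has a limit.

Let $\mathcal H$ be the Hilbert space of sequences of random vectors with bounded $N^{-1}\mathbb E\|X\|_2^2$, modulo null sequences, with $\|X\|^2=\lim N^{-1}\mathbb E\|X\|_2^2$. Define $\mathcal L$ likewise for random matrices, with $\|P\|_{\mathcal L}^2=\lim\mathbb E\tau(P^TP)$. Write $[X,Y]$ for the block-diagonal matrix with blocks $\mathbb EX_iY_i^T$. Let $\zeta'=F^H\xi'$, where $\xi'$ is an independent standard Gaussian vector in $\mathbb R^{2N}$.

**Lemma 3.4.** Every diagonal is the sum of an almost periodic diagonal and a uniform diagonal. Every almost periodic sequence is a limit of trigonometric sequences with a common bound.

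*Proof.* Work entrywise, with $|b_i|\le1$. Truncation to $[-1,1]$ is a contraction, and it is a uniform limit of polynomials on bounded intervals. It therefore preserves the closure of the trigonometric sequences, and the second assertion follows. Truncation does not increase the distance to $b$, so the orthogonal projection of $b$ onto this closure has a representative bounded by $1$. The remainder is orthogonal to every sequence of characters, so it is uniform. ∎

An *elementary* diagonal is $x_i\mapsto ce^{2\pi\mathrm jhi/N}x_i$ or $x_i\mapsto ce^{2\pi\mathrm jhi/N}x_i^*$. It is *trivial* if it is multiplication by a complex constant. Trigonometric diagonals are finite sums of elementary ones. For elementary $\psi$, the nonzero blocks of $F\psi F^{-1}$ lie on the graph of a map $k\mapsto\pm k+h'$, which is not the identity if $\psi$ is nontrivial.

A *mask* is an operator
$$Q=F^H\operatorname{diag}\big(q(\delta_{\pi_1(k)},\dots,\delta_{\pi_r(k)})\big)F,$$
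where $r$ and the real function $q$ are bounded and the $\pi_j$ are distinct maps of the form $k\mapsto\pm k+h$. It is *centered* if $q$ has mean zero under independent Bernoulli($\gamma$) inputs. The matrix $J$ is a mask, and so is any product of masks. If $\psi$ is elementary, then $Q\psi=\psi Q'$ for another mask $Q'$.

A *word of length $m$* is a product $b_0Q_1b_1\cdots Q_mb_m$ of diagonals and masks. It is *reduced* if $m\ge1$, every mask is centered, and $b_1,\dots,b_{m-1}$ are uniform.

Let $\mathcal A$ be the algebra of diagonals with blocks $\phi(x_{0,i},\kappa_i)$, where $\kappa$ is an almost periodic sequence in some $\mathbb R^r$ and $\phi$ is continuous and even in its first argument. An *odd vector* is a vector of the same form with $\phi$ odd. Odd vectors are uniform, by Assumption 2.1, Lemma 3.4 and polynomial approximation. Let $\mathcal W$ be the operator-norm closure of the span of the words whose diagonals lie in $\mathcal A$.

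**Proposition 3.5.** There are closed subspaces $\mathcal G_0\subset\mathcal G$ and $\mathcal S$ of $\mathcal H$ with the following properties.

**(P1)** The space $\mathcal G$ contains $\zeta$ and $\zeta'$ and is invariant under diagonals. For $\omega^1,\dots,\omega^m\in\mathcal G$, the law of $(\omega_i^1,\dots,\omega_i^m)$ is, on average over $i$, within $o(1)$ in $W_2^2$ of the centered Gaussian law with the same second moments. If the $\phi_i$ are uniformly bounded and uniformly Lipschitz, then $\operatorname{Var}(N^{-1}\sum_i\phi_i(\omega_i^1))\to0$. For $\omega\in\mathcal G_0$, $[\omega,\zeta]\approx[\omega,\zeta']\approx0$.

**(P2)** The space $\mathcal S$ contains $b\zeta$ for every diagonal $b$. Suppose $\omega\in\mathcal G$ and $[\omega,\omega]\approx V$ for a diagonal $V\succeq c>0$. Suppose the maps $f_i:\mathbb R^2\to\mathbb R^2$ are uniformly Lipschitz, $\mathbb E\,Df_i(Z_i)=0$, and $(\mathbb Ef_i(Z_i))_i$ is an odd vector. Then $(f_i(\omega_i))_i\in\mathcal S$.

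**(P3)** For $P,P'\in\mathcal W$ and $s,s'\in\mathcal S$,
$$(P-\Delta(P))s\in\mathcal G_0,\qquad[Ps,P's']\approx\Delta\big(P[s,s']P'^T\big).$$

**(P4)** Every reduced word satisfies $\Delta(P)\approx0$.

The proof is in Appendices A and B.

### 3.3 Proof of Theorem 3.2

**Bounds.** Here we use only $\ell_0\preceq\Lambda\preceq\gamma$ and $V\succeq v_0:=\sigma^2\ell_0^2/2$. The map $\eta_\Lambda$ vanishes on $|h|\le\lambda$. Elsewhere, with $x=\eta_\Lambda(h)$ and $e=x/|x|$,
$$h=(\Lambda+\mu)x+\lambda e,\qquad D\eta_\Lambda(h)=\Big(\Lambda+\mu+\frac\lambda{|x|}(I-ee^T)\Big)^{-1}.\tag{4}$$
Thus $0\preceq H_i\preceq(\Lambda_i+\mu)^{-1}$. The event $|\Lambda_ix_{0,i}+Z_i|\ge2\lambda$ has probability bounded below, and on it $H_i\succeq1/(2\gamma+2\mu)$. Hence $\mu\preceq B\preceq C$. By (4), $|\mathbb En_i(Z_i)|\le C$. These constants do not require an upper bound on $V$.

Define the positive map
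$$\mathcal K(S)_i=\mathbb E\,Dn_i(Z_i)\,S_i\,Dn_i(Z_i)^T=\chi_i^{-1}\,\mathbb E[(H_i-\chi_i)S_i(H_i-\chi_i)]\,\chi_i^{-1}.$$
We have $H_i(\Lambda_i+\mu)H_i\preceq H_i$, $\Lambda\preceq\theta(\Lambda+\mu)$ and $GBG\preceq G$. Expanding the squares gives
$$\mathcal K(\Lambda)\preceq\theta B,\qquad\text{and}\qquad\mathcal T(B)\preceq\Lambda\ \text{ if }\Delta(G)=\chi.\tag{5}$$
If only $\Delta(G)\approx\chi$, the second inequality holds up to a term $\approx0$.

**Part (i).** Consider the compact convex set $\ell_0\preceq\Lambda\preceq\gamma$, $v_0\preceq V\preceq\sigma^2+v_1$, and the continuous map
$$\Lambda^+=\Delta(G)^{-1}-B,\qquad V^+=\tfrac{\sigma^2}2\Lambda^2+\min\{1,v_1/\|W\|_{\rm op}\}\,W,\qquad W=\mathcal T(\tfrac{\sigma^2}2B^2+\Gamma).$$
For $x\in\mathbb R^2$, let $\tilde x$ equal $x$ in cell $i$ and zero elsewhere. Minimization over random vectors $X$ gives
$$x^T\Lambda_i^+x=\min_{\mathbb EX_i=x}\mathbb E\big[X^TJX+(X-\tilde x)^TB(X-\tilde x)\big].$$
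This is increasing in $B$ and equals $\ell_0|x|^2$ at $B=\mu I$. The choice $X=\tilde x$ bounds it by $\gamma|x|^2$. So the set is mapped into itself, and Brouwer's theorem gives a fixed point, at which $\Delta(G)=\chi$.

Let $c$ be the least number with $V\preceq c\Lambda$ at this point. The Gaussian Poincaré inequality gives $\Gamma\preceq C+\mathcal K(V)$. By (5), $W\preceq(C+\theta c)\Lambda$, and so $c\le C'+\theta c$. Thus $c$ and $W$ are bounded independently of $N$ and $v_1$. For large $v_1$ the truncation is inactive, and (2) holds exactly.

**Part (iii).** In $\mathcal L$, let $\mathcal P$ be the closure of the trigonometric diagonals, and let $\mathcal M$ be the closed span of the reduced words with $b_m=I$. The space $\mathcal M$ is invariant under left multiplication by diagonals. By (P4), it is orthogonal to all diagonals.

We claim that $J\mathcal M\subset\mathcal P+\mathcal M$. In $(J-\gamma)b_0Q_1b_1\cdots Q_m$, split $b_0$ by Lemma 3.4. The uniform part gives a reduced word. For an elementary $\psi$, write $(J-\gamma)\psi Q_1=\psi(Q+c)$ with $Q$ centered. The term with $Q$ lies in $\mathcal M$. The term with $c$ lies in $\mathcal M$ if $m\ge2$, and in $\mathcal P$ if $m=1$. The claim follows by taking limits. Also $J=\gamma I+(J-\gamma)\in\mathcal P+\mathcal M$.

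Since $J+B\succeq\mu$, the Lax–Milgram lemma gives $Y\in\mathcal M$ with $(J+B)(I+Y)\perp\mathcal M$. By the claim, this product lies in $B+\mathcal P+\mathcal M$. It therefore equals $B+\Lambda'$ with $\Lambda'\in\mathcal P$. Applying $\Delta$ to $I+Y=G(B+\Lambda')$ gives $B+\Lambda'=\chi^{-1}$ in $\mathcal L$. Hence
$$\Lambda=\Lambda'\in\mathcal P,\qquad T^T=-Y\in\mathcal M .$$

If $P,P'$ are generators of $\mathcal M$ and $b$ is uniform, then $P'bP^T$ is reduced. So $\mathbb E\tau(P'bP^T)\to0$ for all $P,P'\in\mathcal M$. Taking $P=T^T$ and $P'=ST^T$ shows that $\mathcal T(S)$ is orthogonal to every uniform diagonal, for any diagonal $S$. By Lemma 3.4, $\mathcal T(S)$ is almost periodic. By (2), so is $V$.

**Part (ii).** The identity $\hat x_i=\eta_{\Lambda_i}(h_i)$ is the optimality condition $g_i\in\partial R(\hat x_i)$.

The map $\eta_\Lambda$ is odd. With (iii), this shows that $\Lambda,B,\chi^{-1}\in\mathcal A$ and that $(\mathbb En_i(Z_i))_i$ is an odd vector. Since $G$ is a norm limit of polynomials in $J+B$, we have $T\in\mathcal W$. By (2), $\Delta(T)\approx0$. Define
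$$\omega^0=\Lambda\zeta+(V-\tfrac{\sigma^2}2\Lambda^2)^{1/2}\zeta',\qquad\omega^{t+1}=\Lambda\zeta+T\big(B\zeta+n(\omega^t)\big).$$

Suppose $\omega^t\in\mathcal G$ and $[\omega^t,\omega^t]\approx V$, as holds for $t=0$. Then $n(\omega^t)\in\mathcal S$ by (P2). By (P1) and Gaussian integration by parts, $[n(\omega^t),\zeta]\approx0$ and $[n(\omega^t),n(\omega^t)]\approx\Gamma$. Now (P3) and (2) give $\omega^{t+1}\in\mathcal G$ and $[\omega^{t+1},\omega^{t+1}]\approx V$. So both properties hold for all $t$.

Fix $\theta_1\in(\theta,1)$. We show by induction that
$$[\omega^t,\omega^{t+1}]\approx V-\tfrac12D^t,\qquad0\preceq D^t\preceq C\theta_1^t\Lambda,\qquad D^t\preceq4V,\tag{6}$$
starting from $D^0=2V-\sigma^2\Lambda^2$.

Let $U,U'$ be independent centered Gaussian vectors with covariances $V-D^t/4$ and $D^t/4$. Put $n_\pm=n(U\pm U')$. The matrix $\Gamma'=[n_+,n_-]$ is symmetric. The Poincaré inequality in $U'$ gives
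$$0\preceq2(\Gamma-\Gamma')=[n_+-n_-,\,n_+-n_-]\preceq\mathcal K(D^t).$$
By (P1), $[n(\omega^t),n(\omega^{t+1})]\approx\Gamma'$. By (P3) and (2), the first relation in (6) then holds at $t+1$ with $D^{t+1}=2\mathcal T(\Gamma-\Gamma')$. Outside $o(N)$ cells, the second relation follows from (5), and the third follows from $D^{t+1}\preceq4\mathcal T(\Gamma)$ and (2). On the remaining cells we reset $D^{t+1}$ to zero. This proves (6), so $\|\omega^{t+1}-\omega^t\|\to0$ as $t\to\infty$.

Put $x^t=\eta_\Lambda(\Lambda x_0+\omega^t)$ and $g^t=\omega^t-\Lambda(x^t-x_0)$. Then $g_i^t\in\partial R(x_i^t)$ and $n(\omega^t)=g^t-B(x^t-x_0)$. Substitution gives
$$J(x_0+\zeta-x^t)-g^t=(J+B)\chi\,(\omega^{t+1}-\omega^t).$$
The left side is the negative of a subgradient of the objective in (1) at $x^t$. By $\mu$-strong convexity, $x^t\to\hat x$ in $\mathcal H$, and therefore $g^t\to g$. Hence $h-\Lambda x_0=\lim_t\omega^t$ lies in $\mathcal G$ and has second moments $\approx V$. Both conclusions now follow from (P1).

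**Part (iv).** We have $\Lambda'_i\hat x_i+g_i=\varphi(h_i)$, where $\varphi(h)=h+(\Lambda'_i-\Lambda_i)\eta_{\Lambda_i}(h)$. By (ii) and compactness of the parameter range, it suffices to prove the following: if $\varphi$ maps a nondegenerate Gaussian law to a Gaussian law, then $\Lambda'_i=\Lambda_i$.

By (4), $\varphi$ fixes the disc $|h|\le\lambda$ pointwise and is a diffeomorphism of its exterior. The two Gaussian densities agree on the disc, so they are the same function $p$. Thus $p(h)=p(\varphi(h))\det D\varphi(h)$ on the exterior. As $h\to\lambda e$ from outside, with $|e|=1$, formula (4) gives
$$\det D\varphi(h)\to\frac{e^T\Lambda_i'e+\mu}{e^T\Lambda_ie+\mu}.$$
This must equal $1$ for every $e$, so $\Lambda_i'=\Lambda_i$. Uniqueness of $V$ then follows from (ii). ∎

### 3.4 Proof of Theorem 3.3

Parts (ii) and (iv) of Theorem 3.2 show that (a) and (b) are equivalent. In the next two lemmas, $\Lambda=\ell I$, while $V\succeq v_0$ may vary from cell to cell. We keep the notation $\Theta=\ell\chi$ and put $\Xi=(\Theta-\rho I)/(1-\rho)$.

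**Lemma 3.6.** If $\Delta(G)\approx\chi$, then $\Xi$ is uniform.

*Proof.* Insert $\chi^{-1}=G^{-1}-(J-\ell)$ into $\mathbb E\tau(\chi^{-1}G)$ and $\mathbb E\tau(\chi^{-1}G\chi^{-1})$. In the limit, the hypothesis gives
$$\mathbb E\tau((J-\ell)G)=0,\qquad\mathbb E\tau((J-\ell)^2G)=\gamma-\ell.\tag{7}$$
Let $\tilde G=FGF^{-1}$. Its diagonal blocks are $\tilde G_{kk}=(q_k^{-1}+\delta_k)^{-1}$, where $0\prec q_k\preceq1/\mu$ does not depend on $\delta_k$. Let $q$ have the limiting law of a uniformly chosen eigenvalue of $q_k$, for uniformly chosen $k$. For any function $f$,
$$\lim\mathbb E\tau(f(J)G)=\gamma f(1)\,\mathbb E\frac q{1+q}+(1-\gamma)f(0)\,\mathbb Eq .$$
Solving (7) gives
$$\mathbb Eq=\frac{\gamma-\ell}{(1-\gamma)\ell},\qquad\mathbb E\frac q{1+q}=\frac{\gamma-\ell}{\gamma(1-\ell)}=\frac{\mathbb Eq}{1+\mathbb Eq}.$$
This is the equality case of Jensen's inequality, so $q$ is constant. Thus $\varepsilon_k=\mathbb E\|\tilde G_{kk}-\frac q{1+q\delta_k}I\|$ tends to zero on average over $k$.

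For $l\ne k$, let a superscript indicate the value assigned to $\delta_l$. The Woodbury formula gives
$$\tilde G^0_{kk}-\tilde G^1_{kk}=\tilde G^0_{kl}(I+\tilde G^0_{ll})^{-1}\tilde G^0_{lk},\qquad\tilde G^1_{kl}=\tilde G^0_{kl}(I+\tilde G^0_{ll})^{-1}.$$
Hence $\max_{l\ne k}\mathbb E\|\tilde G_{kl}\|^2\le C\varepsilon_k$. For a nontrivial elementary $\psi$, the matrix $F\psi F^{-1}$ has one nonzero block per row, and at most two on the diagonal. So $\tau(\chi\psi)=\mathbb E\tau(G\psi)+o(1)\to0$.

Since $\chi$ is symmetric, it follows that $\chi-\tau(\chi)I$ is uniform. Finally, in the limit, $\tau(\Theta)=\mathbb E\tau(JG)=\gamma\,\mathbb E\frac q{1+q}=\rho$. ∎

**Lemma 3.7.** If $\Xi$ is uniform, then $\kappa=a\tau(\Xi^2)$ is bounded away from $1$, $\Delta(G)\approx\chi$, and for every symmetric diagonal $S$,
$$\mathcal T(S)\approx\frac{a\,\tau(\Theta S\Theta)}{(1-\rho)^2(1-\kappa)}\,I.\tag{8}$$

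*Proof.* We have $0\preceq\Theta\preceq I$ and $\tau(\Theta)=\rho+o(1)$, so $\kappa\le a\rho/(1-\rho)+o(1)$. This stays below $1$, because $\ell\ge\ell_0$ keeps $\rho$ away from $\gamma$.

Let $\mathcal E=J/\gamma-I$ and $K=I+\frac\rho{\gamma-\rho}J$. Checking on the range and kernel of $J$ gives $J/\ell-I=K\mathcal E$ and $I+\rho K\mathcal E=(1-\rho)K$. Therefore
$$(J+B)\chi=I+K\mathcal E\Theta=(1-\rho)K(I+\mathcal E\Xi).$$
So $(I+\mathcal E\Xi)^{-1}$ is bounded, and $T=Y\Theta/(1-\rho)$ with $Y=(I+\mathcal E\Xi)^{-1}\mathcal E=Y^T$.

The words $Y_j=\mathcal E(\Xi\mathcal E)^j$ are reduced. We claim that
$$\Delta(Y_jSY_l)\approx1\{j=l\}\,a\kappa^j\tau(S)I.\tag{9}$$
If $S$ is uniform, the word $Y_jSY_l$ is reduced. If $S$ is replaced by a nontrivial elementary $\psi$, then $\mathcal E\psi\mathcal E=\psi Q$ with $Q$ centered, and the word is again reduced. By (P4) and Lemma 3.4, only $S=I$ remains. The identity $\mathcal E^2=(a-1)\mathcal E+a$ gives
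$$Y_jY_l=(a-1)Y_{j+l}+a(\mathcal E\Xi)^j(\Xi\mathcal E)^l .$$
The last product is $I$ if $j=l=0$, is reduced if exactly one index is zero, and is $Y_{j-1}\Xi^2Y_{l-1}$ otherwise. Induction proves (9).

In particular, $\|Y_t\|_{\mathcal L}\to0$ geometrically. Since $Y-\sum_{j<t}(-1)^jY_j=(-1)^t(I+\mathcal E\Xi)^{-1}Y_t$, the series converges to $Y$ in $\mathcal L$. Thus $\Delta(Y)\approx0$, which gives $\Delta(G)\approx\chi$. Summing (9) gives (8). ∎

**Equivalence of (a) and (c).** For a scalar pair, Gaussian integration by parts and the identity $\Theta B=\ell(I-\Theta)$ give
$$\tau\big(\Theta(\tfrac{\sigma^2}2B^2+\Gamma)\Theta\big)=\tfrac{\ell^2}2\big[\sigma^2\tau((I-\Theta)^2)+\mathrm{mse}-\sigma_w^2\tau(\Theta^2)\big].$$
If $\Xi$ is uniform, then by (8) the second relation in (2) becomes
$$(\sigma_w^2-\sigma^2)(1-\kappa)=a\sigma^2+\frac{a\,(\mathrm{mse}-\rho^2\sigma_w^2)}{(1-\rho)^2}-\kappa(\sigma_w^2-\sigma^2)+o(1).$$
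This is the second equation of (3). So under (c) the scalar pair is a profile, and (a) follows.

Conversely, assume (a). By continuity, (2) remains true when $\Lambda$ is replaced by $\ell I$. By Lemma 3.6, $\Xi$ is uniform. By Lemma 3.7 and (2), $V\approx\tau(V)I$. Replace $V$ by $\frac12\ell^2\sigma_w^2I$, with $\sigma_w^2=\max\{\sigma^2,2\tau(V)/\ell^2\}$. This preserves (2) and the uniformity of $\Xi$, and the computation above gives (c).

**Calibration.** The summand in $\hat\rho(\ell)$ is a bounded function of $(\Lambda_i,h_i)$ that is continuous off the circle $|h_i|=\lambda$. By Theorem 3.2(ii) and the slope bound in Section 2.1, $\hat\ell$ and $\hat\sigma_w$ converge in probability to constants along the ultrafilter, for every scene.

Under (c), $\hat\rho(\ell)=\tau(\Theta)+o_{\mathbb P}(1)$, so $\hat\ell-\ell\to0$. Integration by parts gives
$$\|g\|_2^2/N=\ell^2\big[(1-2\rho)\sigma_w^2+\mathrm{mse}\big]+o_{\mathbb P}(1).$$
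With (3), this yields $\hat\sigma_w^2-\sigma_w^2\to0$. On the empty cells, the empirical law of $\hat x_i+g_i/\hat\ell$ tends to $\mathcal{CN}(0,\sigma_w^2)$. Hence the detector is calibrated.

**The converse for porous scenes.** Suppose the detector is calibrated. Put $\ell=\lim\hat\ell$ and $v=\lim\hat\ell^2\hat\sigma_w^2/2$. Let $(\Lambda,V)$ now denote a random pair with the limiting empirical law of $(\Lambda_i,V_i)$ over the empty cells, and let $h\sim\mathcal N(0,V)$ conditionally on it. The limiting statistic is
$$X=\begin{cases}|h|,&|h|\le\lambda,\\ \lambda+(\ell+\mu)|\eta_\Lambda(h)|,&|h|>\lambda.\end{cases}$$
It has no atoms, and calibration says that $\mathbb P(X>t)=e^{-t^2/2v}$ for all $t>0$.

Let $e$ be independent and uniform on the unit circle. For $t<\lambda$ we obtain
$$\mathbb E\exp\Big(-\frac{t^2}{2e^TVe}\Big)=e^{-t^2/2v}.$$
By uniqueness of Laplace transforms, $V=vI$ almost surely.

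By (4), $|\eta_\Lambda(h)|>r$ if and only if $|(\lambda+r(\Lambda+\mu))^{-1}h|>1$. So for all $r\ge0$,
$$\mathbb E\exp\Big(-\frac{|(\lambda+r(\Lambda+\mu))^{-1}e|^{-2}}{2v}\Big)=\exp\Big(-\frac{(\lambda+r(\ell+\mu))^2}{2v}\Big).$$
Letting $r\to\infty$ forces $|(\Lambda+\mu)^{-1}e|\le(\ell+\mu)^{-1}$ almost surely, that is, $\Lambda\succeq\ell$. Differentiating at $r=0$ gives $\mathbb E\,e^T\Lambda e=\ell$. Hence $\Lambda=\ell I$ almost surely.

Thus $d_i=\operatorname{tr}(\Lambda_i-\ell I)^2$ has vanishing average over the empty cells. By Theorem 3.2(iii), $d$ is almost periodic, so it is orthogonal to uniform sequences. Porosity gives
$$c\sum_id_i\le\sum_ip_id_i=\sum_{x_{0,i}=0}d_i+o(N)=o(N).$$
Therefore $\Lambda\approx\tau(\Lambda)I$, which is (a). ∎

### 3.5 Proof of Theorem 2.2

We first show that (3) always has a bounded solution. Work on the rectangle $\ell\in[\ell_0,\gamma]$, $\sigma_w^2\in[\sigma^2,v_1]$. Since $0\le\tau(\Theta)\le\ell/(\ell+\mu)$, the function $\tau(\Theta)-\rho$ is nonpositive at $\ell=\ell_0$ and nonnegative at $\ell=\gamma$.

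Let $\Phi$ be the right side of the second equation of (3), with $\tau(\Theta)$ in place of $\rho$. Since $\mathrm{mse}\ge\tau(\Theta)^2\sigma_w^2$, we have $\Phi\ge\sigma^2$. The Poincaré–Miranda theorem gives a point with $\tau(\Theta)=\rho$ and $\sigma_w^2=\min\{\Phi,v_1\}$. There, the Poincaré inequality gives $\mathrm{mse}\le C+\theta\rho\sigma_w^2$. As $a\rho\le1-\rho$, it follows that $\Phi\le C'+\theta\sigma_w^2$. So for large $v_1$ this point solves (3).

Next we compute $\Theta$. Differentiating the complex soft threshold gives
$$\Theta_iv=\frac\ell{\ell+\mu}\Big[\alpha(|x_{0,i}|)\,v+\beta(|x_{0,i}|)\,e^{2\mathrm j\arg x_{0,i}}\,v^*\Big],$$
where, for $z\sim\mathcal{CN}(r,\sigma_w^2)$ and $t=\lambda/\ell$,
$$\alpha(r)=\mathbb E\Big[1-\frac t{2|z|};\ |z|>t\Big],\qquad\beta(r)=\mathbb E\Big[\frac{t\cos(2\arg z)}{2|z|};\ |z|>t\Big].$$
The Rice law increases strictly in stochastic order with $r$, so $\alpha(L)>\alpha(0)$. Given $|z|$, the angle $\arg z$ has a von Mises law. Its second cosine moment is the Bessel ratio $I_2/I_0$, which is positive for $r>0$. So $\beta(L)>0=\beta(0)$. Both gaps are bounded below on compact parameter sets.

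Condition (c) therefore holds if and only if $|x_{0,i}|^2$ minus its average and $x_{0,i}^2$ are both uniform. This is statement 2, because
$$\sum_ku_{k+h}u_k^*=\sum_i|x_{0,i}|^2e^{-2\pi\mathrm jhi/N},\qquad\sum_ku_ku_{h-k}=\sum_ix_{0,i}^2e^{-2\pi\mathrm jhi/N}.$$
Theorem 3.3 completes the proof. ∎

## 4 Examples

Fix $p\in(0,1)$. All four scenes below are porous and satisfy Assumption 2.1, almost surely in the random cases.

1. **A deterministic scene on which the detector is calibrated.** For prime $N$, let $x_{0,i}=Le^{2\pi\mathrm ji^3/N}1\{(i^2\bmod N)<pN\}$. Expand the indicator in characters of $i^2$ and apply Weil's bound. All the required Fourier coefficients are $O(N^{-1/2}\log N)$.

2. **Four phases.** Occupy cells independently with probability $p$, with amplitudes uniform on $\{\pm L,\pm\mathrm jL\}$. The detector is calibrated.

3. **Two phases.** Keep the same support, with amplitudes uniform on $\{\pm L\}$. Then $N^{-1}\sum_ix_{0,i}^2\to pL^2$. No scalar coefficient makes the estimator asymptotically Gaussian, and the detector is not calibrated. Thus complex universality fails even for an i.i.d. signal with random signs, in contrast with the real theory of [5].

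4. **An extended target.** Occupy cells independently with probability $p$ in the half $0\le i<N/2$ only, with modulus $L$ and uniform phases. The first Fourier coefficient of $|x_{0,i}|^2$ has limiting modulus $pL^2/\pi$. Again no scalar coefficient works, and the detector is not calibrated.

## 5 Conclusion

Under random Fourier sampling, the scene determines an almost periodic profile of debiased coefficients and noise covariances, and this profile gives the limit law of the estimator. The row-orthogonal formulas of [1] describe the case in which the profile is scalar, and Theorem 3.3 identifies that case exactly. Two questions remain open: whether the ridge term can be removed, and how to estimate the profile from data so as to obtain a calibrated detector for structured scenes.

## Appendix A: Proof of (P1) and (P2)

Let $(X_\alpha)$ list the standardized $\delta_k$ and the standardized real coordinates of $\xi$ and $\xi'$. A *polynomial* means a multilinear polynomial of bounded degree in these independent variables. Its homogeneous part of degree $d$ has a symmetric kernel $f(\alpha_1,\dots,\alpha_d)$ that vanishes on repeated indices. A *flattening* of $f$ is the matrix obtained by dividing its indices into two nonempty groups. We write $\partial_l$ for the derivative in the standardized $\delta_l$.

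A *normal field* is a real or complex vector $w$ of centered polynomials such that:

- **(N1)** $\max_i\mathbb E|w_i|^2=O(1)$;
- **(N2)** uniformly in $i$, the linear coefficients of $w_i$ and the operator norms of the flattenings of its kernels are $o(1)$;
- **(N3)** $\|\operatorname{Cov}(w)\|_{\rm op}=o(N)$.

Normal fields include $\zeta$ and $\zeta'$. They are closed under sums, diagonals, real parts and homogeneous parts. From (N1), (N3) and Cauchy–Schwarz,
$$\sum_{i,i'}\|\mathbb Ew_iw_{i'}^T\|=o(N^2).\tag{10}$$
Let $\mathcal G$ be the closure of the normal fields. Let $\mathcal G_0$ be the closure of those with $\mathbb E[w\mid\xi,\xi']=0$.

We use the following published result, which combines the fourth moment theorems [19, 20] with the invariance principle and hypercontractivity [21, 22].

> Consider finitely many homogeneous multilinear polynomials, of fixed positive degrees and bounded variance, in independent standardized variables with uniformly bounded moments of every order. Suppose that their maximal influences, and the norms of all contractions $f\otimes_rf$ with $1\le r<d$, tend to zero. Then their joint law and joint moments approach those of the centered Gaussian vector with the same covariance.

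For $d\ge2$, an influence is a constant multiple of a squared row norm of a flattening. A contraction norm is at most $\|f\|$ times the operator norm of a flattening. So the result applies to any fixed number of entries of normal fields, uniformly in the choice of entries. Applied to one cell, it gives the Gaussian approximation in (P1). Applied to pairs of cells, together with (10), it gives the variance statement. Both pass to the closure. The last assertion of (P1) follows from the definition of $\mathcal G_0$.

For real homogeneous normal fields $w^1,\dots,w^m$, let $w_i^1\diamond\dots\diamond w_i^m$ be their product with all terms containing a repeated variable deleted. Let ${:}w_i^1\cdots w_i^m{:}$ be the Gaussian Wick polynomial formed with their actual covariances.

**Lemma A.1.** These two products differ by $o(1)$ in $L^2$, uniformly in $i$.

*Proof.* Let $d$ be the sum of the degrees. The first product is the orthogonal projection of the second onto the multilinear monomials of degree $d$, because every other term involves fewer than $d$ distinct variables. So it suffices to compare norms.

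By convergence of moments, the squared norm of the second product is the permanent of $(\mathbb Ew_i^jw_i^{j'})_{j,j'}$, up to $o(1)$.

Let $f$ be the tensor product of the kernels. By (N2), its part with repeated indices has norm $o(1)$. So the squared norm of the first product is $\sum_{\pi\in S_d}\langle f,\pi f\rangle+o(1)$. The permutations that preserve the partition into factors give the permanent.

For any other $\pi$, a block $I$ of one of the two partitions is cut by a block $I'$ of the other. Group the indices as $I\cap I'$, $I\setminus I'$, $(I\cup I')^c$ and $I'\setminus I$. The inner product becomes the trace of a product of four matrices with bounded Frobenius norms. One of them is a flattening of a kernel, so the trace is $o(1)$. ∎

Let $\mathcal S$ be the closed span of the following *generators*:

- odd vectors;
- vectors $b\zeta$, with $b$ a diagonal;
- vectors $(c_i\,w_i^1\diamond\dots\diamond w_i^m)_i$, with $m\ge2$ and bounded $c_i\in\mathbb C$.

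To prove (P2), take a normal field $w$ within $\varepsilon$ of $\omega$. On cells where $\|[w,w]_i-V_i\|\le\sqrt\varepsilon$, multiply $w_i$ by $V_i^{1/2}[w,w]_i^{-1/2}$. On the remaining fraction $O(\sqrt\varepsilon)$ of cells, replace $w_i$ by $V_i^{1/2}\zeta_i'$. This shows that $\omega$ is a limit of normal fields with covariances exactly $V_i$, so we may assume that it is such a field.

Truncate the Hermite expansion of $f_i$ under $\mathcal N(0,V_i)$ at degree $d$. By the Lipschitz bound, the mean squared error is at most $C/d$. By convergence of laws and moments, the same holds at $\omega_i$, up to $o(1)$. The constant terms form an odd vector, and the linear terms vanish. The other terms are sums of Wick polynomials in the homogeneous parts of $\omega_i$, with bounded coefficients. By Lemma A.1 they lie in $\mathcal S$. Letting $d\to\infty$ proves (P2). ∎

We record two further facts. First,
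$$\mathcal G_0\perp b\,\mathcal S\quad\text{for every diagonal }b.\tag{11}$$
For the first two kinds of generator this follows from the definition of $\mathcal G_0$. For the third it follows from Lemma A.1 and convergence of moments.

Second, every $X\in\mathcal G+\mathcal S$ is a limit of vectors with bounded $\max_i\mathbb E|X_i|^2$. Hence $X$ is *tight*: $b_rX\to0$ whenever the diagonals $b_r$ have a common bound and tend to zero in $\mathcal L$. Tightness is preserved by sums and by diagonals.

## Appendix B: Proof of (P3) and (P4)

Call a vector $e$ of polynomials with $\mathbb E\|e\|_2^2=O(N)$ *admissible* if:

- **(A1)** every flattening of its kernels $e_k(\alpha_1,\dots,\alpha_d)$, with $k$ among the row indices, has operator norm $o(\sqrt N)$;
- **(A2)** $\max_k\mathbb E|e_k|^2=o(N)$;
- **(A3)** $\sum_l\max_k\mathbb E|\partial_le_k|^2=o(N)$.

Condition (A1) is preserved by bounded deterministic real-linear maps. For centered $e$, it implies (A2). Normal fields satisfy (A1): use (N3) if $k$ is the only row index, and (N2) otherwise.

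**Lemma B.1.** If $s$ is a generator of $\mathcal S$, then $Fs$ is admissible.

*Proof.* For an odd vector, only (A2) needs checking, and it is uniformity. The vector $b\zeta$ is a normal field independent of $\delta$, so all three conditions hold.

Now let $s_i=c_i\,w_i^1\diamond\dots\diamond w_i^m$. To check (A1), we may use the tensor product of the kernels, at a cost of $o(\sqrt N)$ in Frobenius norm. If the flattening cuts a factor, the block belonging to each $i$ has norm $o(1)$. Otherwise the column indices consist of whole factors. The Gram matrix of these column tensors is a Hadamard product of covariance matrices, up to a constant. It has norm $o(N)$ by (N1), (N3) and Schur's inequality. This proves (A1), and hence (A2).

The polynomial $\partial_ls_i$ is the image of $c_i\sum_j\partial_lw_i^j\otimes\bigotimes_{j'\ne j}w_i^{j'}$ under a bounded linear map that does not depend on $i$. Taking superscripts modulo $m\ge2$, we obtain, for every $k$,
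$$\mathbb E|\partial_l(Fs)_k|^2\le\frac CN\sum_j\sum_{i,i'}\|\partial_lw_i^j\|_{L^2}\,\|\partial_lw_{i'}^j\|_{L^2}\,\big|\mathbb Ew_i^{j+1}w_{i'}^{j+1}\big|.$$
Since $\sum_l\|\partial_lw_i^j\|_{L^2}^2=O(1)$, summing over $l$ and using (10) gives (A3). ∎

**Lemma B.2.** Suppose $e=Fx$ is admissible and $Q$ is a centered mask. Then $Qx$ equals in $\mathcal H$ a normal field $w$ with $\mathbb E[w\mid\xi,\xi']=0$. Moreover, $Fbw$ is admissible for every uniform diagonal $b$.

*Proof.* Let $\mathcal N_k=\{\pi_1(k),\dots,\pi_r(k)\}$. These $r$ indices are distinct except for $O(1)$ values of $k$, and for those values we put $e_k'=0$. For the others, obtain $e_k'$ from $e_k$ by deleting the monomials that involve some $\delta_l$ with $l\in\mathcal N_k$. By (A2) and (A3), $\mathbb E\|e-e'\|_2^2=o(N)$. Put
$$v_k=q(\delta_{\pi_1(k)},\dots,\delta_{\pi_r(k)})\,e_k',\qquad w=F^Hv .$$
Then $w=Qx$ in $\mathcal H$.

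Since $q$ is centered, each monomial of $v_k$ involves some $\delta_l$ with $l\in\mathcal N_k$. Hence $\mathbb E[w\mid\xi,\xi']=0$. Also, a given monomial occurs in only boundedly many $v_k$. By orthogonality of monomials, for any deterministic $2\times2$ matrices $c_k$,
$$\mathbb E\Big|\sum_kc_kv_k\Big|^2\le C\sum_k\|c_k\|^2\,\mathbb E|v_k|^2,\tag{12}$$
and the same holds with $\partial_lv_k$ in place of $v_k$. Inequality (12) gives (N1), and together with (A2) it gives (N3).

For (N2), the linear coefficients of $w_i$ are at most $CN^{-1/2}\max_k\|e_k\|_{L^2}=o(1)$. Up to permutations of the indices and bounded coefficients, each kernel of $w_i$ is a sum of boundedly many tensors
$$\sum_kF_{ki}^*\;1\{\beta=(\pi_j(k))_{j\in I}\}\;e_k'(\alpha),\qquad\emptyset\ne I\subset\{1,\dots,r\}.$$
Any one $\beta$-index determines $k$. There are two cases.

- If a flattening has $\beta$-indices on both sides, it is block diagonal in $k$. Its norm is at most $N^{-1/2}\max_k\|e_k\|_{L^2}=o(1)$.
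- Otherwise, up to transposition and row phases, it is $N^{-1/2}$ times a flattening of $e'$. Its norm is $o(1)$, by (A1) and the bound on $e-e'$.

So $w$ is a normal field.

It follows that $Fbw$ satisfies (A1) and (A2). Since $b$ is uniform, all blocks of $FbF^{-1}$ have norm at most some $\varepsilon_N\to0$. By (12),
$$\sum_l\max_k\mathbb E|\partial_l(Fbw)_k|^2\le C\varepsilon_N^2\sum_{l,k}\mathbb E|\partial_lv_k|^2=o(N),$$
which is (A3). ∎

**Proof of (P4).** Let $P$ be a reduced word. Applying Lemmas B.1 and B.2 from right to left gives
$$Ps\in\mathcal G_0\quad\text{whenever }b_ms\text{ is a generator of }\mathcal S.\tag{13}$$
This applies to $s=\zeta$ for any $b_m$. Taking the conditional expectation given $(\xi,\xi')$ shows that $(\mathbb EP)\zeta=0$ in $\mathcal H$. So $\|\mathbb EP\|_{\mathcal L}=0$, which gives (P4). ∎

**Proof of (P3).** By continuity it suffices to treat words. In a word of length $m$, write every mask as a constant plus a centered mask, and split every interior diagonal by Lemma 3.4. The word becomes a sum of terms of three kinds:

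1. a reduced word with the same end diagonals;
2. shorter words;
3. words $P_1bP_2$ of length $m$ with an almost periodic interior diagonal $b$.

In the third kind, approximate $b$ by trigonometric diagonals $b_r$ with a common bound. Since $Q\psi=\psi Q'$, each $P_1b_rP_2$ is a sum of shorter words. All these operations preserve membership of the diagonals in $\mathcal A$.

We prove $(P-\Delta(P))s\in\mathcal G_0$ by induction on $m$. The case $m=0$ is trivial. The algebra $\mathcal A$ maps generators to generators, so terms of the first kind are covered by (13), (P4) and the tightness of $s$. Terms of the second kind are covered by induction. For the third kind, $P_2s$ is tight by induction, so $P_1(b-b_r)P_2s\to0$. Also $\Delta(P_1(b-b_r)P_2)s\to0$, by the tightness of $s$. This proves the first assertion.

Next we show that
$$\langle s,(P-\Delta(P))s'\rangle=0\tag{14}$$
for every word with at most one diagonal outside $\mathcal A$. We use the same induction. After transposing and exchanging $s$ and $s'$ if necessary, we may assume $b_m\in\mathcal A$. Terms of the first kind are covered by (11), (13) and (P4). Shorter words still have at most one diagonal outside $\mathcal A$. For the third kind, one of $P_1,P_2$ has all its diagonals in $\mathcal A$. So one of $P_1^Ts$ and $P_2s'$ is tight, which justifies the passage from $b_r$ to $b$. This proves (14).

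Finally, let $b$ be any diagonal and apply (14) to $P^TbP'$:
$$\operatorname{tr}\big(b^T[Ps,P's']\big)=\operatorname{tr}\big(\Delta(P^TbP')^T[s,s']\big)+o(N)=\operatorname{tr}\big(b^T\Delta(P[s,s']P'^T)\big)+o(N).$$
Since $b$ is arbitrary, the second assertion of (P3) follows. ∎

## References

[1] S. Na, T. Huang, Y. Liu, T. Takahashi, Y. Kabashima and X. Wang, "Compressed sensing radar detectors under the row-orthogonal design model: a statistical mechanics perspective," arXiv:2209.15273.

[2] T. Takahashi and Y. Kabashima, "A statistical mechanics approach to de-biasing and uncertainty estimation in LASSO for random measurements," arXiv:1803.09927.

[3] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, 2012.

[4] Y. Li and P. Sur, "Spectrum-aware debiasing: a modern inference framework with applications to principal components regression," arXiv:2309.07810.

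[5] R. Dudeja, S. Sen and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[6] T. Wang, X. Zhong and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, 2024.

[7] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[8] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[9] F. Hoppe, F. Krahmer, C. Mayrink Verdun, M. I. Menzel and H. Rauhut, "Uncertainty quantification for sparse Fourier recovery," arXiv:2212.14864.

[10] C. Boyer, J. Bigot and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," arXiv:1505.01619.

[11] H. Monajemi and D. L. Donoho, "Sparsity/undersampling tradeoffs in anisotropic undersampling, with applications in MR imaging/spectroscopy," *Inf. Inference*, 2019.

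[12] M. Opper and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling," *Phys. Rev. E*, 2001.

[13] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[14] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[15] A. M. Tulino, G. Caire, S. Shamai and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inf. Theory*, 2010.

[16] G. W. Anderson and B. Farrell, "Asymptotically liberating sequences of random unitary matrices," arXiv:1302.5688.

[17] P. Biane, "Processes with free increments," *Math. Z.*, 1998.

[18] T. Tao, *Higher Order Fourier Analysis*, American Mathematical Society, 2012.

[19] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.*, 2005.

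[20] G. Peccati and C. A. Tudor, "Gaussian limits for vector-valued multiple stochastic integrals," *Séminaire de Probabilités XXXVIII*, 2005.

[21] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, 2010.

[22] I. Nourdin, G. Peccati and G. Reinert, "Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos," *Ann. Probab.*, 2010.
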